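\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Short Proofs for Distributed Symmetry-Breaking\\
with Small Vertex-Averaged Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vertex-averaged complexity of a distributed algorithm is the mean number
of rounds that a vertex runs before it terminates. Barenboim and Tzur bounded
it for coloring, maximal independent set (MIS) and maximal matching on
$n$-vertex graphs of arboricity $a$. We give short proofs of their bounds.
For MIS, maximal matching and $(2\Delta-1)$-edge-coloring, the decomposition
of the graph by arboricity can be dropped: each vertex $v$ can terminate within
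$O(\deg(v)+\log^*n)$ rounds, and it remains to sum the degrees. When $a$ is
known, their trade-offs between colors and time follow from one inequality per
vertex, and their recursive $O(a^{1+\eta})$-coloring, for constant $\eta>0$,
can be replaced by repeated greedy cuts. We also prove their two randomized
results, and their transformation of extension algorithms whose running time
satisfies $f(2d,n)=O(f(d,n))$. Several bounds improve along the way. At the
extreme end of the trade-offs, an additive $\log^*n$ is missing from the
original statements, and we show that it is necessary.
\end{abstract}

\section{Introduction}

\subsection{Computational Model}

The network is a graph $G=(V,E)$ with $n$ vertices and maximum degree $\Delta$.
Each vertex knows $n$ and has a distinct ID from a range of size polynomial
in $n$. The vertices start together and exchange messages of any size with
their neighbors in synchronous rounds. A vertex \emph{terminates} by sending
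its output to its neighbors, and is silent from then on. Until then it is
\emph{active}. If $v$ terminates in round $T(v)$, the \emph{vertex-averaged
complexity} is $\frac1n\sum_v T(v)$, taken for the worst assignment of IDs.

\subsection{Motivation}

The sum $\sum_v T(v)$ measures the total effort of a network, and it can be
small even if a few vertices must run for a long time. For instance, coloring a
forest with $O(\log^*n)$ colors takes $\Omega(\log n/\log\log^*n)$ rounds in the
worst case \cite{Linial,BE10}, whereas Barenboim and Tzur \cite{BT} achieve an
average of $O(\log^*n)$. Their proofs combine a layered decomposition of the
graph with a good deal of further machinery. It is natural to ask how much of
this is needed.

\section{Related Work}

Feuilloley \cite{Feu} initiated the study of the measure and showed that
averaging does not speed up deterministic $3$-coloring of rings. The results of
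\cite{BT}, listed in Section~\ref{sec:overview}, show that it does help in
general graphs. They build on the partition and coloring algorithms of
Barenboim and Elkin \cite{BE10,BE11}. Later, Balliu, Ghaffari, Kuhn and
Olivetti \cite{BGKO} proved lower bounds for MIS and maximal matching. They also
obtained deterministic averaged bounds of $O(\log^3\Delta+\log^*n)$ for maximal
matching and, from \cite{GK}, of $O(\log^2\Delta+\log^*n)$ for
$(\Delta+1)$-coloring. These rest on distributed rounding. We know of no
earlier simplification of the deterministic proofs of \cite{BT}.

We borrow several ideas. Phases of doubling length were used by Korman, Sereni
and Viennot \cite{KSV} to remove knowledge of global parameters. Ghaffari
\cite{Gha} bounded the time of a vertex by a function of its own degree, for
randomized MIS. Refining a coloring while counting monochromatic edges is the
approach of \cite{BKM,GK}. Shrinking the graph until a slow algorithm becomes
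affordable is used in \cite{BT,BGKO}.

Random color trials go back to Luby \cite{Luby} and Johansson \cite{Joh}. Their
analyses immediately give a constant average in expectation, so the issue is
concentration. Trials with priorities are standard \cite{HKNT}, and a
concentration bound for ID priorities and palettes of size $\Omega(\log n)$
appears in \cite{Comm}.

\section{Goal}

The main result of \cite{BT} is a family of bounds, collected in two tables,
together with a general transformation (Theorem~8.2 there). Our goal is to prove
the whole family by short arguments. We use no lemma of \cite{BT} and no other
result on averaged complexity. The only algorithms that we quote without proof
are the standard worst-case ones of Section~\ref{sec:prelim}. Each of them, or
a close variant, is also used in \cite{BT}.

\section{Overview of the Results and Comparison with Previous Work}
\label{sec:overview}

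Throughout, $a\ge2$ is an integer upper bound on the arboricity of $G$, and
$\delta=\max\{2,2|E|/n\}$. Thus $\delta$ is essentially the average degree, and
$\delta\le2a$.

\begin{theorem}[Main Theorem]\label{thm:main}
Every problem in Table~\ref{tab} can be solved with the vertex-averaged
complexity in the third column. The vertices need to know $a$ only where the
number of colors or forests depends on it. Moreover, if a problem has an
extension algorithm (Definition~\ref{def:ext}) with running time $f(d,n)$, and
$f(2d,n)=O(f(d,n))$, then it can be solved with vertex-averaged complexity
$O(f(a,n))$.
\end{theorem}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{4.6cm}|l|l|c|}
\hline
\textbf{Problem} & \textbf{Stated in \cite{BT}} & \textbf{Proved here} & \textbf{See}\\
\hline
$O(a)$-forests-decomposition & $O(1)$ & $O(1)$ & \ref{thm:const}\\
$O(a^2\log n)$-coloring & $O(1)$ & $O(1)$ & \ref{thm:const}\\
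$O(ka^2)$-coloring & $O(\log^{(k)}n)$ & $O(\log^{(k)}n+\log^*n)$ & \ref{thm:ka2}\\
$O(a^2\log^*n)$-coloring & $O(\log^*n)$ & $O(\log^*n)$ & \ref{thm:ka2}\\
$O(ka)$-coloring & $O(a\log^{(k)}n)$ & $O(a\lceil\log^{(k)}n\rceil+\log^*n)$ & \ref{thm:ka}\\
$O(a\log^*n)$-coloring & $O(a\log^*n)$ & $O(a+\log^*n)$ & \ref{thm:ka}\\
$O(a^{1+\eta})$-coloring & $O(\log a\log\log n)$ & $O(\log a\log^*n+\log\log n)$ & \ref{thm:eta}\\
\hline
$(\Delta+1)$-coloring & $O(\sqrt a\log^{2.5}a+\log^*n)$ & $O(\sqrt\delta\log^{2.5}\delta+\log^*n)$ & \ref{cor:four}\\
MIS, maximal matching,\newline $(2\Delta-1)$-edge-coloring & $O(a+\log^*n)$ & $O(\delta+\log^*n)$ & \ref{cor:four}\\
\hline
$(\Delta+1)$-coloring & $O(1)$ w.h.p. & $O(1)$ with prob.\ $\ge1-2^{-n}$ & \ref{thm:rand}\\
$O(a\log\log n)$-coloring & $O(1)$ w.h.p. & $O(1)$ w.h.p. & \ref{thm:randa}\\
\hline
\end{tabular}
\caption{Vertex-averaged complexities. Only the last two rows are randomized.
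Here $\eta>0$ is any constant, and our bounds hold for all integers
$1\le k\le\log^*n$.}\label{tab}
\end{table}

Two details of the statement differ from \cite{BT}. First, the trade-offs are
stated there for $2\le k\le\rho(n)$, where $\rho(n)$ is the largest $k$ with
$\log^{(k-1)}n\ge\log^*n$. For $k<\rho(n)$ our additive $\log^*n$ is absorbed.
For $k=\rho(n)$ our bounds imply the ones that \cite{BT} derives for this case
(Corollaries~7.14 and~7.17). Without the additive term, the bounds are false at
$k=\rho(n)$; see Section~\ref{sec:disc}. Second, the condition on $f$ is
implicit in \cite{BT}, whose proof replaces $f(O(a),n)$ by $O(f(a,n))$.

The proofs compare as follows.
\begin{itemize}
\item For deterministic MIS, maximal matching, edge-coloring and
$(\Delta+1)$-coloring, arboricity plays no part in our algorithm or in its
analysis. Vertices of low degree go first, and we sum the degrees.
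\item For $O(a^{1+\eta})$ colors, \cite{BT} uses a recursion that partitions
every subgraph anew, computes arbdefective colorings, and calls the worst-case
algorithm of \cite{BE11}. We only count monochromatic edges, and pass the last
$n/a$ vertices to the $O(a)$-coloring algorithm.
\item For the trade-offs, we keep the idea of \cite{BT} of giving groups of
layers separate palettes. Inequality~\eqref{eq:seg} below replaces their
general scheme and its analysis. The two algorithms of
Section~\ref{sec:const} are theirs, and are included for completeness.
\item The randomized analysis in \cite{BT} applies a Chernoff bound to
indicators that are not independent. We let the vertex of lower degree win each
conflict, which makes independence unnecessary.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary, $\log^{(k)}$ is the $k$-fold logarithm, and $\log^*n$ is
the least $k$ with $\log^{(k)}n\le1$. We assume $n\ge4$. ``With high
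probability'' (w.h.p.) means with probability $1-O(n^{-c})$ for any prescribed
constant $c$. The subgraph induced by $U\subseteq V$ is $G(U)$.

The \emph{arboricity} is the least number of forests that cover $E$. A subgraph
of $G$ with $s$ vertices thus has at most $as$ edges, and so
\begin{equation}\label{eq:quarter}
\text{in every subgraph of $G$, at most a quarter of the vertices have degree
above $8a$.}
\end{equation}

The following algorithms are deterministic, and their time bounds are
worst-case. Like our own deterministic algorithms, they use $n$ only as an upper
bound, so they may be run on subgraphs.

\begin{lemma}[Linial \cite{Linial}; oriented form in \cite{BE10}]\label{lem:linial}
Let $A\ge1$ be an integer.
(a) One can assign to each possible ID a subset of a fixed set of size
$O(A^2\log n)$, so that none of these subsets is covered by $A$ others.
(b) Given an acyclic orientation with out-degree at most $A$, a proper
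$O(A^2)$-coloring can be computed in $O(\log^*n)$ rounds.
\end{lemma}

\begin{lemma}[Kuhn \cite{Kuhn}; this form in {\cite[Theorem 2]{KS}}]\label{lem:kuhn}
For every constant $p\ge3$, one can compute in $O(\log^*n)$ rounds an
$O(p^2)$-coloring in which each vertex $v$ shares its color with at most
$\deg(v)/p$ neighbors.
\end{lemma}

\begin{lemma}\label{lem:classic}
Suppose that all degrees are at most a known bound $d\ge2$.
(a) An MIS can be computed in $O(d+\log^*n)$ rounds \cite{BEK}.
(b) If each vertex $v$ has a list of more than $\deg(v)$ colors, a proper
coloring from the lists can be computed in $O(\sqrt d\log^{2.5}d+\log^*n)$
rounds \cite[Section 4]{FHK}.
\end{lemma}

\section{Basic Techniques}\label{sec:basic}

When the palette depends on $a$, we use the peeling process of \cite{BE10}. Put
$A=8a$ and $V_1=V$, and let $V_{i+1}$ consist of the vertices of $V_i$ with more
than $A$ neighbors in $V_i$. The \emph{level} $h(v)$ is the last $i$ with
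$v\in V_i$. By definition, $v$ has at most $A$ neighbors of level $h(v)$ or
higher. Direct each edge towards the endpoint whose pair $(h,\mathrm{ID})$ is
lexicographically larger. This orientation is acyclic, and each vertex has at
most $A$ out-neighbors, called its \emph{parents}.

In round $i$ the vertices of $V_i$ announce themselves. Hence $v$ knows its
level and its parents after round $h(v)+1$, and the process needs nothing more
from $v$. We let the process run in the background.

\begin{lemma}\label{lem:levels}
At most $n/4^i$ vertices have level above $i$, and no level exceeds $\log n$.
The average of $2^{h(v)}$ over the vertices is at most $4$.
\end{lemma}
\begin{proof}
By \eqref{eq:quarter}, $|V_{i+1}|\le|V_i|/4$. So every level is at most
$1+\frac12\log n\le\log n$, and
$\sum_v2^{h(v)}\le\sum_{i\ge1}2^i4^{1-i}|V|=4|V|$.
\end{proof}

A vertex can therefore afford to wait for a time exponential in its level.

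\section{Deterministic Algorithms}

In this section the vertices know $a$.

\subsection{Forests-Decomposition and $O(a^2\log n)$-Coloring in $O(1)$ Averaged Time}
\label{sec:const}

As soon as $v$ knows its parents, it gives its outgoing edges distinct labels
from $\{1,\dots,A\}$. As its color it takes an element of its set from
Lemma~\ref{lem:linial}(a) that lies in no set of a parent.

\begin{theorem}\label{thm:const}
A partition of $E$ into $O(a)$ forests and a proper $O(a^2\log n)$-coloring can
be computed with vertex-averaged complexity $O(1)$.
\end{theorem}
\begin{proof}
The edges with a given label are oriented acyclically with out-degree at most
one, so they form a forest. A parent of $v$ picks its color from its own set,
which $v$ has avoided. Finally, $T(v)\le h(v)+O(1)$, and
Lemma~\ref{lem:levels} applies.
\end{proof}

\subsection{$O(ka^2)$-Coloring in $O(\log^{(k)}n+\log^*n)$ Averaged Time}

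Put $t_0=0$, $t_1=\lceil\log^{(k)}n\rceil$, and $t_{j+1}=2^{t_j}$ for $j\ge1$.
\emph{Segment} $j$ consists of the vertices with $t_{j-1}<h(v)\le t_j$. After
round $t_j+1$ they all know their parents. They then color the subgraph that
they induce by Lemma~\ref{lem:linial}(b), from a palette reserved for
segment $j$, and terminate.

\begin{theorem}\label{thm:ka2}
For $1\le k\le\log^*n$, a proper $O(ka^2)$-coloring can be computed with
vertex-averaged complexity $O(\log^{(k)}n+\log^*n)$.
\end{theorem}
\begin{proof}
Since $t_k\ge\log n$, there are at most $k$ nonempty segments. Each is properly
colored with its own $O(a^2)$ colors. Every vertex $v$ of segment $j$ satisfies
\begin{equation}\label{eq:seg}
t_j\le t_1+2^{h(v)},
\end{equation}
because $t_j=2^{t_{j-1}}<2^{h(v)}$ when $j\ge2$. Hence
$T(v)\le t_1+2^{h(v)}+O(\log^*n)$, and by Lemma~\ref{lem:levels} the average is
at most $t_1+O(\log^*n)$.
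\end{proof}

\subsection{$O(ka)$-Coloring in $O(a\lceil\log^{(k)}n\rceil+\log^*n)$ Averaged Time}

Before terminating, each segment now reduces its palette by the rule of
Barenboim, Elkin and Goldenberg \cite{BEG}. Fix a prime $q=O(a)$ such that
$q>2A$ and $q(q-1)$ is at least the size of a segment's palette. Read the color
of $v$ as a nonconstant linear function $P_v(z)=x_vz+y_v$ over $\mathbb Z_q$.
The segment treats its levels from highest to lowest, in $q$ steps each. In step
$z=0,\dots,q-1$ of its level, a vertex $v$ without a final color proposes
$P_v(z)$. This becomes its final color unless a neighbor in the segment already
holds the same final color, or proposes it in the same step. As before,
different segments use disjoint copies of the palette.

\begin{theorem}\label{thm:ka}
For $1\le k\le\log^*n$, a proper $O(ka)$-coloring can be computed with
vertex-averaged complexity $O(a\lceil\log^{(k)}n\rceil+\log^*n)$.
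\end{theorem}
\begin{proof}
The rule never gives two neighbors the same final color. Only the at most $A$
neighbors of level $h(v)$ or higher can block $v$. Such a neighbor $u$ does so
at most once by a proposal, since $P_u\ne P_v$, and at most once by its final
color, since $P_v$ is injective. As $q>2A$, some step succeeds. At most $kq$
colors are used. A vertex of segment $j$ has $T(v)=O(at_j+\log^*n)$, and we
conclude by \eqref{eq:seg} and Lemma~\ref{lem:levels}.
\end{proof}

For $k=\log^*n$ we have $t_1=1$. This gives the rows of Table~\ref{tab} with
$O(a^2\log^*n)$ and $O(a\log^*n)$ colors.

\subsection{$O(a^{1+\eta})$-Coloring in $O(\log a\log^*n+\log\log n)$ Averaged Time}

We use the greedy cut of Kawarabayashi and Schwartzman \cite{KS}.

\begin{lemma}\label{lem:cut}
For every constant integer $p\ge3$, the vertices of any graph can be split into
$p$ parts in $O(\log^*n)$ rounds, so that at most a $2/p$ fraction of the edges
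lie inside parts.
\end{lemma}
\begin{proof}
Compute the coloring of Lemma~\ref{lem:kuhn}. At most a $1/p$ fraction of the
edges lie inside its $O(1)$ color classes. Go through the classes in order, and
let each vertex join a part that contains the fewest of its neighbors from
earlier classes. Count each edge between two classes at its later endpoint.
Then at most a $1/p$ fraction of these edges end up inside parts.
\end{proof}

Fix an integer $s\ge1$ with $(1+1/s)^2\le1+\eta$, and put $p=2^{s+1}$ and
$r=\lceil\frac{s+1}{s^2}\log a\rceil$. An \emph{attempt} starts from the subgraph
induced by the uncolored vertices. It applies Lemma~\ref{lem:cut} $r$ times, and
after each application it deletes the edges between different parts. For each
surviving edge, the endpoint with the larger ID stays uncolored. Every other
vertex takes the sequence of its $r$ parts as its color, and terminates.

The algorithm makes $s$ attempts, and then colors the remaining vertices by
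Theorem~\ref{thm:ka} with $k=2$. These $s+1$ stages use disjoint palettes.

\begin{theorem}\label{thm:eta}
For every constant $\eta>0$, a proper $O(a^{1+\eta})$-coloring can be computed
with vertex-averaged complexity $O(\log a\log^*n+\log\log n)$.
\end{theorem}
\begin{proof}
If two neighbors get the same sequence in an attempt, their edge survives and
one of them stays uncolored. So the coloring is proper. An attempt uses
$p^r\le p\,a^{(1+1/s)^2}$ colors, and the last stage uses $O(a)$.

An attempt on $n'$ vertices starts with at most $an'$ edges. The number of
surviving edges, and hence of vertices left uncolored, is at most
\[
(2/p)^r\,an'=2^{-sr}an'\le a^{-1/s}n'.
\]
The $s$ attempts thus leave at most $n/a$ vertices, and they take
$O(\log a\log^*n)$ rounds. The last stage adds
$\frac na\cdot O(a\log\log n+\log^*n)=O(n\log\log n)$ to $\sum_vT(v)$.
\end{proof}

\section{Problems of Extension from a Partial Solution}

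This section does not use Section~\ref{sec:basic}, and the vertices need not
know $a$, $\delta$ or $\Delta$.

\subsection{General Method}

\begin{definition}\label{def:ext}
Let $S$ be the set of terminated vertices, whose outputs form a legal partial
solution. An \emph{extension algorithm} receives a set
$U\subseteq V\setminus S$ and an integer $d$ such that every vertex of $S\cup U$
has at most $d$ neighbors outside $S$. It extends the partial solution to
$S\cup U$ within $f(d,n)$ rounds, while $S$ stays silent. The known bound
$f(d,n)\ge1$ is nondecreasing in $d$, and we abbreviate it to $f(d)$.
\end{definition}

Since $G(U)$ has maximum degree at most $d$, this covers the algorithms to which
Theorem~8.2 of \cite{BT} applies. For problems with outputs on edges, the proof
in \cite{BT} assumes a second routine, equally fast, for the edges between
different sets. We regard it as a part of the extension algorithm.

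Our algorithm runs in phases $j=0,1,2,\dots$. In phase $j$, let $d_j$ be the
largest $d\in\{0,\dots,n\}$ with $f(d)\le2^j$, and skip the phase if there is
none. Let $U$ be the set of active vertices with at most $d_j$ active neighbors.
Run the extension algorithm on $U$ and $d_j$ for $2^j$ rounds, and let the
vertices of $U$ terminate.

\begin{theorem}\label{thm:ext}
Given an extension algorithm with running time $f$, the algorithm above solves
the problem, and
\begin{enumerate}
\item[(i)] every vertex $v$ terminates within $12f(\deg(v))$ rounds;
\item[(ii)] the vertex-averaged complexity is at most $18f(8a)$, which is
$O(f(a))$ if $f(2d)=O(f(d))$.
\end{enumerate}
\end{theorem}
\begin{proof}
The thresholds $d_j$ never decrease, so every call meets the condition of
Definition~\ref{def:ext}, and the partial solution stays legal. With one round
to announce $U$ and one to send the outputs, phase $j$ lasts at most
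$3\cdot2^j$ rounds. It therefore ends by round $6\cdot2^j$.

(i) Take the least $j$ with $2^j\ge f(\deg(v))$. Then $d_j\ge\deg(v)$, so $v$
has terminated by the end of phase $j$, and $2^j\le2f(\deg(v))$.

(ii) Take the least $j$ with $2^j\ge f(8a)$. By \eqref{eq:quarter}, each phase
from $j$ on leaves at most a quarter of the active vertices. The average is
thus at most
\[
3\cdot2^j+\sum_{i\ge0}4^{-i}\cdot3\cdot2^{j+i}=9\cdot2^j\le18f(8a).\qedhere
\]
\end{proof}

\subsection{Applications}

The four classical problems need only part (i).

\begin{corollary}\label{cor:four}
An MIS, a maximal matching and a $(2\Delta-1)$-edge-coloring can be computed
deterministically with $T(v)=O(\deg(v)+\log^*n)$ for every $v$, and hence with
vertex-averaged complexity $O(\delta+\log^*n)$. A $(\Delta+1)$-coloring can be
computed deterministically with vertex-averaged complexity
$O(\sqrt\delta\log^{2.5}\delta+\log^*n)$.
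\end{corollary}
\begin{proof}
In each case we give an extension algorithm and apply
Theorem~\ref{thm:ext}(i).

\emph{MIS.} Apply Lemma~\ref{lem:classic}(a) to the vertices of $U$ that have no
neighbor in the current independent set. This extends an MIS of $G(S)$ to one
of $G(S\cup U)$ in $O(d+\log^*n)$ rounds.

\emph{Matching and edge-coloring.} Both problems can be solved greedily, taking
the edges in any order. An edge joins the matching if both endpoints are free,
or takes the least color not used on an adjacent edge. We decide all undecided
edges that touch $U$, by the method of Panconesi and Rizzi \cite{PR}. The edges
that touch $S$ were decided earlier, so all endpoints involved are active.

Direct each of these edges out of $U$, or towards the larger ID if both ends
are in $U$. Each vertex gives its outgoing edges distinct labels from
$\{1,\dots,d\}$. The edges with label $i$ form a graph $F_i$ of out-degree at
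most one. Color the vertices of every $F_i$ with $O(1)$ colors by
Lemma~\ref{lem:linial}(b), for all $i$ in parallel. For a color $c$, the edges
of $F_i$ whose head has color $c$ form vertex-disjoint stars, because a tail has
only one outgoing edge and does not have color $c$. Go through the $O(d)$ pairs
$(i,c)$. For each pair, the center of each star collects the earlier decisions
at its leaves, decides the edges of the star greedily, and reports back. The
total time is $O(d+\log^*n)$.

\emph{Vertex-coloring.} Give $v\in U$ the list $\{1,\dots,\deg(v)+1\}$ without
the colors of its neighbors in $S$, and apply Lemma~\ref{lem:classic}(b) to
$G(U)$. This takes $O(g(d)+\log^*n)$ rounds, where $g(d)=\sqrt d\log^{2.5}d$ for
$d\ge2$ and $g(d)=g(2)$ otherwise. For $x\ge1$ we have
$g(x\delta)\le\sqrt x\,(1+\log x)^{2.5}g(\delta)=O(x\,g(\delta))$. Hence
$g(\deg(v))=O\bigl((1+\deg(v)/\delta)\,g(\delta)\bigr)$, whose average is
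$O(g(\delta))$.
\end{proof}

\section{Randomized Algorithms}

\subsection{$(\Delta+1)$-Coloring in $O(1)$ Averaged Time}

Let $W$ be a set of uncolored vertices, and let $d(v)$ be the degree of $v$ in
$G(W)$. Suppose that the palette of each $v\in W$ has more than $d(v)$
\emph{free} colors, that is, colors held by no neighbor. Order $W$ by increasing
$d(v)$, breaking ties by ID. In a \emph{trial}, each $v\in W$ picks a free color
uniformly and independently. It keeps the color unless an earlier neighbor
picked the same one, in which case it \emph{fails}. A trial takes $O(1)$ rounds
and keeps the coloring proper.

\begin{lemma}\label{lem:trial}
The number $X$ of vertices that fail satisfies $\mathbb E[X]\le|W|/2$ and
$\mathbb E[2^X]\le e^{|W|/2}$. If the vertices that fail repeat the trial until
all are colored, then the total number $Z$ of picks satisfies
$\Pr[Z\ge8n]\le2^{-n}$.
\end{lemma}
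\begin{proof}
Reveal the picks in order. Whatever the earlier picks are, a vertex $v$ with
$b(v)$ earlier neighbors fails with probability at most $p_v=b(v)/(d(v)+1)$.
The later endpoint of an edge has the larger degree. Summing over the edges
$uv$ of $G(W)$, we get
\[
\sum_{v\in W}p_v=\sum_{uv}\frac1{\max\{d(u),d(v)\}+1}
\le\frac12\sum_{uv}\Bigl(\frac1{d(u)+1}+\frac1{d(v)+1}\Bigr)\le\frac{|W|}2 .
\]
So $\mathbb E[X]\le|W|/2$ and $\mathbb E[2^X]\le\prod_v(1+p_v)\le e^{|W|/2}$.

A vertex loses a free color only when it loses an uncolored neighbor, so the
trial can be repeated. Let $n_i$ vertices of $W$ be uncolored after $i$ trials,
and put $\lambda=2/\sqrt e>1$. Given the first $i$ trials, the expectation of
$\lambda^{n_i}2^{n_{i+1}}$ is at most $\lambda^{n_i}e^{n_i/2}=2^{n_i}$. By
induction, $\mathbb E[\lambda^{n_0+\dots+n_{i-1}}2^{n_i}]\le2^{n_0}$ for all $i$,
and monotone convergence gives $\mathbb E[\lambda^Z]\le2^n$. Since
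$\lambda^8=256/e^4>4$, Markov's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:rand}
A proper $(\Delta+1)$-coloring can be computed with vertex-averaged complexity
$O(1)$, with probability at least $1-2^{-n}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:trial} with $W=V$ and palettes $\{1,\dots,\deg(v)+1\}$. A
vertex terminates once it is colored, so $\sum_vT(v)=O(Z)$.
\end{proof}

\subsection{$O(a\log\log n)$-Coloring in $O(1)$ Averaged Time}

Call a level \emph{low} if it is at most $\lceil\log\log n\rceil$, and
\emph{high} otherwise. Each low level $i$ has its own palette of $A+1$ colors,
and runs trials from round $i+2$ on. The high levels share one more palette of
$A+1$ colors, and start after round $\lceil\log n\rceil+1$. An uncolored high
vertex takes part in their trials once all its neighbors of higher level are
colored.

\begin{theorem}\label{thm:randa}
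If $a$ is known, a proper $O(a\log\log n)$-coloring can be computed with
vertex-averaged complexity $O(1)$, with high probability.
\end{theorem}
\begin{proof}
When $v$ takes part in a trial, every neighbor that holds or picks a color of
its palette has level at least $h(v)$. There are at most $A$ such neighbors, so
$v$ has enough free colors. The coloring is proper and uses
$(A+1)(\lceil\log\log n\rceil+1)$ colors.

Apart from their starting times, the low levels perform the process of
Lemma~\ref{lem:trial} on the disjoint union of the subgraphs that they induce.
With probability at least $1-2^{-n}$, they therefore spend
$\sum_vh(v)+O(n)=O(n)$ rounds in total.

Once all levels above a high level $i$ are colored, each trial at least halves
the expected number of uncolored vertices of level $i$. After
$\lceil(c+2)\log n\rceil$ more trials none is left, except with probability
$n^{-c-1}$. So with probability at least $1-n^{-c}$, all high vertices terminate
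within $O(\log^2n)$ rounds. By Lemma~\ref{lem:levels} there are at most
$n/\log^2n$ of them.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Discussion}\label{sec:disc}

We check that the additive $\log^*n$ in Theorems~\ref{thm:ka2} and~\ref{thm:ka}
cannot be removed at $k=\rho(n)$. This is not needed for the proofs above. For a
large integer $L$, define $n$ by $\log^{(L-\log^*L)}n=L$. Then $\log^*n=L$ and
$\log^{(\rho(n))}n=\log L$. Without the additive term, the $n$-vertex ring could
be colored deterministically with $O(L)$ colors in averaged time $O(\log L)$.

In fact $\Omega(L)$ is needed. This is a variant of the lower bound of
\cite{Feu}, and it follows from the usual Ramsey argument \cite{NS}. Let
$r=\lfloor L/3\rfloor$. Label each set of $2r+1$ IDs from $\{1,\dots,n\}$ by the
color that the middle vertex outputs within $r$ rounds when these IDs appear
consecutively in increasing order, or by $\bot$ if it outputs none. By the
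tower bound in Ramsey's theorem, there is an $R$ with $\log^*R\le2r+o(L)$ such
that any $R$ IDs contain a block of $8r$ IDs whose $(2r+1)$-subsets all have the
same label. For large $L$ we have $R\le n/2$. The common label is $\bot$, as
otherwise two neighbors could receive the same color. Extract disjoint blocks
until they cover half of the IDs, and lay each along the ring in increasing
order. Three quarters of each block are still active after $r$ rounds, so the
average is at least $3r/8$.

\section{Conclusion and Future Research Directions}

The deterministic bounds of \cite{BT} come from three counts: the degrees
average at most $2a$, the numbers $2^{h(v)}$ average at most $4$, and a greedy
cut leaves at most a $2/p$ fraction of the edges. We have not determined whether
the factor $k$ in the trade-offs is necessary. In particular, we do not know
whether, for every $a$, an $O(a)$-coloring can be computed deterministically
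with vertex-averaged complexity $O(a\log^*n)$.

\end{document}
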